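# A short convergence proof for the Powell–Yuan trust region algorithm

Claude

*Autonomous unpublished manuscript*

A short proof is given of the global convergence theorem of Powell and Yuan for their trust region algorithm for equality constrained optimization. The algorithm is unchanged, and so are the hypotheses that the second derivative approximations are bounded and that the iterates and trial points lie in a compact convex set where the constraint gradients are linearly independent. Two continuous derivatives suffice. The proof rests on one comparison of the trial step with an explicit feasible point of the subproblem. Their superlinear convergence theorem is also recovered, under their further assumptions of convergent iterates, second-order sufficiency and asymptotically accurate second derivative approximations.

*Key words:* Equality constrained optimization, exact penalty functions, global convergence, superlinear convergence, trust regions.

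## 1. Introduction

This paper concerns the algorithm of Powell and Yuan (1991) for the calculation

$$\text{minimize}\quad f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

$$\text{subject to}\quad h_i(x)=0,\quad i=1,2,\ldots,m. \tag{1.2}$$

The functions $f$ and $h_i$ are assumed to be twice continuously differentiable, and all norms are 2-norms. We write

$$c(x)=(h_1(x),\ldots,h_m(x))^T,\qquad A(x)=(\nabla h_1(x),\ldots,\nabla h_m(x)),\qquad g(x)=\nabla f(x). \tag{1.3}$$

At points where $A$ has full column rank we also define

$$A^+=(A^TA)^{-1}A^T,\quad \lambda=A^+g,\quad Q=AA^+,\quad P=I-Q,\quad p=Pg=g-A\lambda. \tag{1.4}$$

Thus $Pd$ and $Qd$ are the tangential and normal parts of a vector $d$, and the Kuhn–Tucker conditions are $c(x)=0$ and $p(x)=0$. A subscript $k$ on any of these functions denotes its value at the iterate $x_k$.

The algorithm takes its trial steps from a subproblem of the type introduced by Celis, Dennis and Tapia (1985), and judges them by the exact penalty function of Fletcher (1970). The main theorem of Powell and Yuan, their Theorem 3.9, states that $\|c_k\|+\|p_k\|$ falls below any positive tolerance when Assumptions 3.1 below hold. Its proof uses six lemmas and a corollary to show that, if termination fails, then the penalty parameter is bounded, the trust region radius $\Delta_k$ tends to zero, and $c_k$ tends to zero. A contradiction is then obtained on a subsequence of iterations whose tangential steps are negligible relative to $\Delta_k$.

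The algorithm is described in the book of Sun and Yuan (2006), and a subspace version is given by Grapiglia, Yuan and Yuan (2013). Convergence theories for related methods include those of El-Alem (1991) and of Dennis, El-Alem and Maciel (1997). The latter theory requires the tangential part of each step to achieve a fraction of the Cauchy decrease in a model of the Lagrangian function. Such a property is not evident for the present algorithm, because its subproblem minimizes a model of $f$ itself, which may favour a long normal step that leaves little room for tangential movement. We know of no earlier proof of the theorem that is substantially shorter than the original one.

Our main observation is that tangential room is cheap. Shortening the normal step by a multiple of $t^2\Delta_k$ makes room for a tangential step whose length is a multiple of $t\Delta_k$, and for small $t$ the gain exceeds the loss. It follows that the predicted change $T_k$ in the Lagrangian part of the penalty function satisfies

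$$T_k\le\Delta_k\,(m_1\|c_k\|-m_2\|p_k\|^2) \tag{1.5}$$

on every iteration, where $m_1$ and $m_2$ are positive constants. Hence the predicted reduction in the penalty function is at least a fixed multiple of $\Delta_k$ until termination, and the usual argument for unconstrained trust region methods completes the proof (see Powell (1975) and Conn, Gould and Toint (2000)). There is no need to prove $c_k\to0$, to extract subsequences, or to characterize solutions of trust region subproblems by Lagrange multipliers.

Section 2 states the algorithm. Section 3 proves the global theorem from two lemmas, and Section 4 uses the second of them again to prove superlinear convergence. No result from the literature is assumed in these proofs. Section 5 compares the argument with the original one and identifies the ideas that are taken from it.

## 2. The algorithm

At the start of iteration $k$ one has a point $x_k$, a symmetric matrix $B_k$, a radius $\Delta_k>0$ and a penalty parameter $\sigma_k>0$. The trial step $d_k$ is a solution of the subproblem

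$$\text{minimize}\quad q_k(d)=g_k^Td+\tfrac12d^TB_kd, \tag{2.1}$$

$$\text{subject to}\quad d\in F_k=\{d:\ \|c_k+A_k^Td\|\le\zeta_k,\ \|d\|\le\Delta_k\}. \tag{2.2}$$

Here $\zeta_k$ may be chosen freely in the interval

$$\min_{\|d\|\le b_1\Delta_k}\|c_k+A_k^Td\|\ \le\ \zeta_k\ \le\ \min_{\|d\|\le b_2\Delta_k}\|c_k+A_k^Td\|, \tag{2.3}$$

the constants $0<b_2\le b_1<1$ being fixed. The penalty function is

$$\phi_k(x)=f(x)-\lambda(x)^Tc(x)+\sigma_k\|c(x)\|^2. \tag{2.4}$$

Its predicted change is $D_k=T_k-\sigma_kV_k$, where, with $\delta_k=\lambda(x_k+d_k)-\lambda_k$,

$$T_k=p_k^Td_k+\tfrac12d_k^TB_kP_kd_k-\delta_k^T(c_k+\tfrac12A_k^Td_k), \tag{2.5}$$

$$V_k=\|c_k\|^2-\|c_k+A_k^Td_k\|^2. \tag{2.6}$$

In this notation the algorithm has the following steps.

*Step 0.* Choose $x_1$, $B_1$, $\Delta_1>0$, $\sigma_1>0$ and a tolerance $\varepsilon>0$. Put $k=1$.

*Step 1.* Stop if $\|c_k\|+\|p_k\|\le\varepsilon$. Otherwise obtain $d_k$ from (2.1)–(2.3).

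*Step 2.* If $T_k>\frac12\sigma_kV_k$, replace $\sigma_k$ by $\max\{2\sigma_k,\,2T_k/V_k\}$.

*Step 3.* Form the ratio

$$r_k=[\phi_k(x_k+d_k)-\phi_k(x_k)]/D_k. \tag{2.7}$$

Put $x_{k+1}=x_k+d_k$ if $r_k>0$, and $x_{k+1}=x_k$ otherwise. Put

$$\Delta_{k+1}=\begin{cases}\max\{\Delta_k,\,4\|d_k\|\},& r_k>0.9,\\ \Delta_k,& 0.1\le r_k\le0.9,\\ \min\{\Delta_k/4,\,\|d_k\|/2\},& r_k<0.1.\end{cases} \tag{2.8}$$

Choose a symmetric $B_{k+1}$, put $\sigma_{k+1}=\sigma_k$, increase $k$ by one and return to Step 1.

Step 2 is the rule (2.8)–(2.9) of Powell and Yuan after the substitution $D_k=T_k-\sigma_kV_k$. To see that the steps are well defined, let $\theta$ be the largest number in $[0,1]$ such that $\theta\|A_k^+\|\|c_k\|\le b_2\Delta_k$. Taking $d=-\theta(A_k^+)^Tc_k$ on the right of (2.3) gives $\zeta_k\le(1-\theta)\|c_k\|$. Since $1-(1-\theta)^2\ge\theta$, we have

$$V_k\ge\theta\|c_k\|^2=\|c_k\|\min\{\|c_k\|,\ b_2\Delta_k/\|A_k^+\|\}. \tag{2.9}$$

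Thus $V_k>0$ if $c_k\ne0$. If $c_k=0$, then $\zeta_k=0$, $d_k=P_kd_k$, $V_k=0$ and $T_k=q_k(d_k)\le q_k(0)=0$, the inequality being strict unless $p_k=0$. In both cases Step 2 ends with

$$D_k\le\min\{T_k,\ -\tfrac12\sigma_kV_k\}. \tag{2.10}$$

Hence $D_k<0$ in Step 3, and $\phi_k(x_{k+1})\le\phi_k(x_k)$. If the test in Step 1 is removed, the only exception is that $D_k=0$ can occur at a Kuhn–Tucker point where $d=0$ solves the subproblem. The calculation ends in that event.

## 3. Global convergence

The hypotheses of this section are those of Powell and Yuan.

**Assumptions 3.1.** (a) All the points $x_k$ and $x_k+d_k$ belong to a compact convex set $\Omega$.

(b) The columns of $A(x)$ are linearly independent at every $x\in\Omega$.

(c) The norms $\|B_k\|$ are bounded.

Constants, including those implied by $O(\cdot)$, are independent of $k$. The functions (1.3) and (1.4) are continuously differentiable near $\Omega$, so they are bounded and Lipschitz continuous on $\Omega$. In particular $\delta_k=O(\|d_k\|)$. The radii are bounded too, because (2.8) gives $\Delta_k\le\max\{\Delta_1,\,4\operatorname{diam}\Omega\}$.

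Since $\zeta_k\le\|c_k\|$ and $Q_k=(A_k^+)^TA_k^T$, we have

$$\|A_k^Tv\|\le2\|c_k\|\quad\text{and}\quad\|Q_kv\|=O(\|c_k\|)\qquad\text{for all }v\in F_k. \tag{3.1}$$

Therefore the definition (2.5) yields

$$T_k=p_k^Td_k+\tfrac12d_k^TB_kP_kd_k+O(\|d_k\|\|c_k\|). \tag{3.2}$$

Let $R_k$ and $\rho_k$ be the remainders, at $x_k+d_k$, of the first-order Taylor expansions about $x_k$ of $f-\lambda_k^Tc$ and of $c$. Both are $O(\|d_k\|^2)$, and substitution in (2.4)–(2.6) gives the identity

$$\begin{aligned}\phi_k(x_k+d_k)-\phi_k(x_k)-D_k={}&R_k-\tfrac12d_k^TB_kP_kd_k-\tfrac12d_k^TA_k\delta_k\\&+\rho_k^T[\sigma_k(2c_k+2A_k^Td_k+\rho_k)-\delta_k].\end{aligned} \tag{3.3}$$

This expression is $O(\|d_k\|^2)$ whenever the parameters $\sigma_k$ are bounded.

The first lemma is the estimate announced in the introduction.

**Lemma 3.2.** *Under Assumptions 3.1 there are positive constants $m_1$ and $m_2$ such that, on every iteration,*

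$$T_k\le\Delta_k\,(m_1\|c_k\|-m_2\|p_k\|^2). \tag{3.4}$$

**Proof.** Fix $t>0$ so small that

$$t\left(\frac{2\|g_k\|}{1-b_1}+\tfrac12\Delta_k\|B_k\|\right)\le\tfrac12\quad\text{for all }k, \tag{3.5}$$

and drop the subscript $k$. By (2.3) there is a vector $z\in F$ with $\|z\|\le b_1\Delta$. We compare the trial step $d$ with

$$y=Q[(1-\tau)d+\tau z]-t\Delta p,\qquad\text{where}\quad\tau=\frac{t^2\|p\|^2}{1-b_1}. \tag{3.6}$$

Condition (3.5) implies $t\|p\|\le t\|g\|\le1-b_1$, so $\tau$ and $t^2\|p\|^2$ lie in $[0,1]$.

We have $A^Ty=(1-\tau)A^Td+\tau A^Tz$, so $\|c+A^Ty\|\le\zeta$ by convexity. Further, $\|Qy\|\le(1-\tau+\tau b_1)\Delta=(1-t^2\|p\|^2)\Delta$ and $Py=-t\Delta p$, which give

$$\|y\|^2\le(1-t^2\|p\|^2)^2\Delta^2+t^2\|p\|^2\Delta^2\le\Delta^2. \tag{3.7}$$

Thus $y\in F$, and consequently $q(d)\le q(y)$.

By (3.1), every $v\in F$ satisfies

$$q(v)=g^TQv+p^Tv+\tfrac12(Pv)^TB(Pv)+O(\Delta\|c\|). \tag{3.8}$$

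The case $v=d$, with (3.1) and (3.2), shows that $T=q(d)-g^TQd+O(\Delta\|c\|)$. Using the case $v=y$ and the bound $\|z-d\|\le2\Delta$, we deduce

$$\begin{aligned}T&\le q(y)-g^TQd+O(\Delta\|c\|)\\&=\tau g^TQ(z-d)-t\Delta\|p\|^2+\tfrac12t^2\Delta^2p^TBp+O(\Delta\|c\|)\\&\le-t\Delta\|p\|^2\left(1-\frac{2t\|g\|}{1-b_1}-\tfrac12t\Delta\|B\|\right)+O(\Delta\|c\|).\end{aligned} \tag{3.9}$$

The last bracket is at least $\frac12$ by (3.5), so (3.4) holds with $m_2=\frac12t$. □

The second lemma converts a bound on $T_k$ into a bound on $D_k$. It is applied with $s_k=\Delta_k$ in this section and with $s_k=\|d_k\|$ in the next.

**Lemma 3.3.** *Let Assumptions 3.1 hold for an infinite sequence of iterations. Suppose that a constant $M>0$ and numbers $s_k$ and $w_k$ satisfy*

$$T_k\le s_k(M\|c_k\|-w_k)\quad\text{and}\quad0\le s_k\le\min\{\Delta_k,\,Mw_k\} \tag{3.10}$$

*for all large $k$. Then $\sigma_k$ is eventually constant, and there is a constant $\kappa>0$ such that $D_k\le-\kappa s_kw_k$ for all large $k$.*

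**Proof.** Let $k$ be large. If $M\|c_k\|\le\frac12w_k$, then $T_k\le-\frac12s_kw_k\le0$. Hence Step 2 leaves $\sigma_k$ unchanged, and (2.10) gives $D_k\le-\frac12s_kw_k$.

Otherwise $\|c_k\|>w_k/(2M)\ge s_k/(2M^2)$. Since also $\Delta_k\ge s_k$, inequality (2.9) gives $V_k\ge\gamma s_k\|c_k\|$ for a constant $\gamma>0$. Then (3.10) and (2.10) imply

$$T_k\le\frac M\gamma V_k\qquad\text{and}\qquad D_k\le-\tfrac12\sigma_1V_k\le-\frac{\sigma_1\gamma}{4M}\,s_kw_k. \tag{3.11}$$

The bound on $D_k$ therefore holds in both cases. Moreover, for large $k$, Step 2 can increase $\sigma_k$ only if $\sigma_k<2M/\gamma$. Each increase at least doubles $\sigma_k$, so there are only finitely many of them. □

These two lemmas give the global convergence theorem.

**Theorem 3.4.** *If Assumptions 3.1 hold and $\varepsilon>0$, then the algorithm stops after finitely many iterations. If Assumptions 3.1 hold and the test in Step 1 is removed, then either the calculation ends at a Kuhn–Tucker point where $d=0$ solves the subproblem, or*

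$$\liminf_{k\to\infty}\,(\|c_k\|+\|p_k\|)=0. \tag{3.12}$$

**Proof.** If either assertion fails, then there are infinitely many iterations, and there is an $\varepsilon>0$ such that $\|c_k\|+\|p_k\|>\varepsilon$ for all large $k$. For these $k$ we have $\|p_k\|^2\ge2\varepsilon\|p_k\|-\varepsilon^2\ge\varepsilon^2-2\varepsilon\|c_k\|$, so Lemma 3.2 gives

$$T_k\le\Delta_k\,[(m_1+2m_2\varepsilon)\|c_k\|-m_2\varepsilon^2]. \tag{3.13}$$

Because the radii are bounded, Lemma 3.3 applies with $s_k=\Delta_k$, $w_k=m_2\varepsilon^2$ and a sufficiently large $M$. Hence there are constants $k_0$ and $m_3>0$ such that, for $k\ge k_0$, the function $\phi_k=\phi$ is independent of $k$ and

$$D_k\le-m_3\Delta_k. \tag{3.14}$$

It follows from (3.3) and $\|d_k\|\le\Delta_k$ that $|r_k-1|\le m_4\|d_k\|$ for $k\ge k_0$, where $m_4>0$ is a constant.

The radius is reduced only when $r_k<0.1$. For $k\ge k_0$ this requires $\|d_k\|>0.9/m_4$, and then (2.8) gives $\Delta_{k+1}\ge\frac14\|d_k\|>0.2/m_4$. Therefore $\Delta_k$ is bounded away from zero.

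By (3.14), each iteration $k\ge k_0$ with $r_k\ge0.1$ now reduces $\phi$ by at least a fixed positive amount. There are only finitely many such iterations, because $\phi(x_k)$ is nonincreasing for $k\ge k_0$ and $\phi$ is bounded on $\Omega$. Thus $\Delta_{k+1}\le\frac14\Delta_k$ for all large $k$, which contradicts the lower bound on $\Delta_k$. □

## 4. Local superlinear convergence

Now let $\varepsilon=0$, let Assumptions 3.1 hold, and suppose that the number of iterations is infinite. If the iterates converge to $x^*$, then $x^*$ is a Kuhn–Tucker point by Theorem 3.4. We mark values at $x^*$ by an asterisk, and we put

$$W^*=\nabla^2f(x^*)-\sum_{i=1}^m\lambda_i^*\nabla^2h_i(x^*). \tag{4.1}$$

The following conditions are equivalent to Assumptions 4.1 and 4.2 of Powell and Yuan. They are in force throughout this section.

**Assumptions 4.1.** (a) The iterates converge to $x^*$.

(b) There is a constant $\mu>0$ such that $v^TW^*v\ge2\mu\|v\|^2$ whenever $A^{*T}v=0$.

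(c) $\|P_k(B_k-W^*)d_k\|=o(\|d_k\|)$.

For any $v\in\mathbb R^n$, part (b) and the splitting $v=P^*v+Q^*v$ give

$$v^TP^*W^*v\ge2\mu\|P^*v\|^2-\|W^*\|\|v\|\|Q^*v\|\ge2\mu\|v\|^2-m_5\|v\|\|A^{*T}v\|,$$

where $m_5=(2\mu+\|W^*\|)\|(A^*)^+\|$. Since $P_k\to P^*$ and $A_k\to A^*$, it follows that, for all large $k$,

$$v^TP_kW^*v\ge\mu\|v\|^2-m_5\|v\|\|A_k^Tv\|,\qquad v\in\mathbb R^n. \tag{4.2}$$

Two lemmas show that the trust region eventually has no effect on the steps.

**Lemma 4.2.** *The trial steps satisfy $\|d_k\|=O(\|x_k-x^*\|)$. Further, $\sigma_k$ is eventually constant, and $D_k\le-m_6\|d_k\|^2$ for all large $k$, where $m_6>0$ is a constant.*

**Proof.** The points $d_k-\alpha P_kd_k$, $0\le\alpha\le1$, belong to $F_k$. Hence the derivative of $q_k$ along this segment at $\alpha=0$ is nonnegative, which is the inequality

$$p_k^Td_k+d_k^TB_kP_kd_k\le0. \tag{4.3}$$

On the other hand, Assumption 4.1(c), (4.2) and (3.1) give, for large $k$,

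$$d_k^TB_kP_kd_k=d_k^TP_kW^*d_k+o(\|d_k\|^2)\ge\tfrac12\mu\|d_k\|^2-2m_5\|d_k\|\|c_k\|. \tag{4.4}$$

These two relations imply $\frac12\mu\|d_k\|\le\|p_k\|+2m_5\|c_k\|=O(\|x_k-x^*\|)$. Substituting them in (3.2), we also find

$$T_k\le-\tfrac12d_k^TB_kP_kd_k+O(\|d_k\|\|c_k\|)\le-\tfrac14\mu\|d_k\|^2+O(\|d_k\|\|c_k\|). \tag{4.5}$$

The remaining assertions follow from Lemma 3.3 with $s_k=\|d_k\|$ and $w_k=\frac14\mu\|d_k\|$. □

**Lemma 4.3.** *The ratios $r_k$ tend to one.*

**Proof.** By Lemma 4.2 it is enough to show that expression (3.3) is $o(\|d_k\|^2)$. Its last term has this property, because $\rho_k=O(\|d_k\|^2)$, $\sigma_k$ is bounded, and $c_k$ and $d_k$ tend to zero. Continuity of the second derivatives gives $R_k=\frac12d_k^TW^*d_k+o(\|d_k\|^2)$.

Let $J$ be the $m\times n$ Jacobian matrix of $\lambda$ at $x^*$. Differentiating the identity $A^T(g-A\lambda)=0$ at $x^*$, where $g-A\lambda$ vanishes, we obtain $A^{*T}(W^*-A^*J)=0$, and so $A^*J=Q^*W^*$. As $\lambda$ is continuously differentiable, it follows that $A_k\delta_k=Q_kW^*d_k+o(\|d_k\|)$. Therefore expression (3.3) equals

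$$\tfrac12d_k^T(W^*-P_kB_k-Q_kW^*)d_k+o(\|d_k\|^2)=\tfrac12d_k^TP_k(W^*-B_k)d_k+o(\|d_k\|^2), \tag{4.6}$$

which is $o(\|d_k\|^2)$ by Assumption 4.1(c). □

The rate of convergence is now a consequence of (4.2).

**Theorem 4.4.** *If the algorithm with $\varepsilon=0$ generates an infinite sequence, and if Assumptions 3.1 and 4.1 hold, then $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$.*

**Proof.** By Lemma 4.3, $x_{k+1}=x_k+d_k$ and $\Delta_{k+1}\ge\Delta_k$ for all large $k$. Since $c_k\to0$ and $d_k\to0$, we eventually have $\zeta_k=0$ and $\|d_k\|<\Delta_k$. Then $d_k$ is a local minimizer of $q_k$ subject only to the linearized constraints, so

$$c_k+A_k^Td_k=0\qquad\text{and}\qquad p_k+P_kB_kd_k=0. \tag{4.7}$$

Put $e_k=x_k-x^*$. Taylor expansion gives

$$c_k=A_k^Te_k+o(\|e_k\|),\qquad p_k=P_k(g_k-A_k\lambda^*)=P_kW^*e_k+o(\|e_k\|). \tag{4.8}$$

We combine (4.7) and (4.8), using $e_{k+1}=e_k+d_k$, the bound $d_k=O(\|e_k\|)$ and Assumption 4.1(c). The result is

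$$A_k^Te_{k+1}=o(\|e_k\|),\qquad P_kW^*e_{k+1}=P_k(W^*-B_k)d_k+o(\|e_k\|)=o(\|e_k\|). \tag{4.9}$$

Finally, (4.2) with $v=e_{k+1}$ yields

$$\mu\|e_{k+1}\|\le\|P_kW^*e_{k+1}\|+m_5\|A_k^Te_{k+1}\|=o(\|e_k\|).\qquad\square$$

## 5. Discussion

Theorems 3.4 and 4.4 are Theorems 3.9 and 4.7 of Powell and Yuan (1991), with two continuous derivatives in place of three. The main saving is in the global analysis, and it comes from inequality (3.14). The original estimates bound the predicted reduction below by a multiple of $\Delta_k$ when $\|c_k\|$ is small relative to $\Delta_k$, and when $\|c_k\|$ is bounded away from zero. When $\|c_k\|$ and $\Delta_k$ are small and comparable, however, they guarantee only a multiple of $\Delta_k^2$, which is also the magnitude of the error (3.3). The successive limiting arguments of that paper deal with this intermediate range. Lemma 3.2 covers all three ranges at once.

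The vector (3.6) has a close ancestor in equation (3.57) of Powell and Yuan. There $d_k$ is also moved towards a short feasible vector, and a multiple of $p_k$ is subtracted. Their vector retains most of the tangential part of $d_k$, and it is shown to be feasible only late in a subsequence on which that part is negligible. In (3.6) the projection $Q$ discards the old tangential part, and $\tau$ is proportional to the square of the length of the new one. Feasibility then follows from Pythagoras' theorem on every iteration. The condition $b_1<1$ enters through this construction in both proofs.

Several other ingredients are inherited. Inequality (2.9) corresponds to Lemma 3.3 of Powell and Yuan. Our Lemma 3.3 puts into one statement the division into cases that they use in their Lemmas 3.6, 4.4 and 4.5. The bound on $\|d_k\|$ in Lemma 4.2 corresponds to their Lemma 4.3, and the calculation in our Lemma 4.3 is essentially that of their Lemma 4.6. The argument from (4.7) onwards proves the sufficiency half of the characterization of superlinear convergence due to Boggs, Tolle and Wang (1982), which they quote. The last two paragraphs of the proof of Theorem 3.4 are standard in unconstrained optimization.

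The global proof uses less than has been assumed. Second derivatives serve there only to make $g$ and $A$, and hence $\lambda$, Lipschitz continuous on $\Omega$, so Theorem 3.4 holds for functions with Lipschitz continuous gradients. The projection $P_k$ in (2.5) is also immaterial to that theorem, because $d_k^TB_kQ_kd_k$ is both $O(\|d_k\|\|c_k\|)$ and $O(\|d_k\|^2)$. Its role is to produce the cancellation in (4.6). As in the original analysis, the conclusion (3.12) is a lower limit, and it is not claimed that every limit point of the iterates is a Kuhn–Tucker point.
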